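# Computational Limits of Poisson Matrix Denoising and Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $d$-by-$d$ matrix of rank $r$, with entries in $[\beta,\alpha]$, from Poisson counts of its entries. With all entries observed, exhaustive search attains squared Hellinger error $r/d$ up to a logarithmic factor, with no condition on $\beta$. Known guarantees for efficient estimators lose a polynomial factor in $\alpha/\beta$. We give two forms of evidence that such a loss is unavoidable. First, a polynomial-time estimator with error $r^{1+1/t^4}/d$ yields a polynomial-time decoder for Reed–Muller codes of order $t-1$ and length $2^u$ at channel bias $2^{-u/t^4}$. Published decoders need an exponent that is exponentially small in $t$. Second, and unconditionally, every estimator of coordinate degree at most $r^c$ has squared error at least $r^{1+c}/d$ on the square-root scale, for an absolute constant $c>0$. Both results allow estimators of arbitrary rank. They hold even if the matrix has nonnegative rank $r$ and all noise variances are known to within a factor $1+o(1)$. We also give a convex estimator that loses only a factor $\sqrt{\alpha/\beta}$.

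## I. Introduction

Count data in photon-limited imaging, network traffic and text analysis are often modeled as Poisson observations of a low-rank matrix $M$. The variance of a count equals its mean, so faint entries are measured with smaller absolute error than bright ones. The Poisson likelihood takes this into account, as do the Hellinger distance and the Kullback–Leibler (KL) divergence.

Cao and Xie [1] analyzed maximum likelihood over a nuclear norm ball under the constraint $\beta\le M_{ij}\le\alpha$. They identified the lower bound $\beta$, a minimum signal-to-noise requirement, as a distinctive feature of the Poisson problem. Lafond [2] needs a similar condition. McRae and Davenport [3] later showed that singular value thresholding is minimax optimal in Frobenius norm without it, and asked for guarantees in statistical divergences. When all entries are observed, the leading term of their bound gives squared Hellinger error of order $(\alpha/\beta)\,r/d$. Likelihood maximization over an exponentially large candidate set, in the style of [4], [5], replaces the factor $\alpha/\beta$ by a logarithm. This leaves a basic question: can an efficient algorithm do the same?

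In this paper we show that it cannot, unless a classical decoding problem is far easier than is currently known. Our main result (Theorem 3) is a reduction from decoding Reed–Muller codes of fixed order on a very noisy binary symmetric channel. We also prove an unconditional lower bound for low-degree estimators (Theorem 4), in the framework of [6], [7]. On the positive side, we improve the factor $\alpha/\beta$ to $\sqrt{\alpha/\beta}$ (Theorem 2). The lower bounds hold with every entry observed, which is the easiest case of matrix completion.

The proofs rest on one construction. We write an arbitrary Reed–Muller codeword into the faint entries of a low-rank matrix, using many more entries than the matrix has degrees of freedom. The construction uses three known ideas:

- the splitting of a low-degree polynomial into functions that each ignore one block of variables [8];
- Behrend's spheres [9], used to isolate terms of a matrix product as in [10];
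- the non-rigidity of Fourier and circulant matrices, found by Alman and Williams [11] and Dvir and Liu [12].

We need a version of the last fact with control of supports and norms, and we prove it directly. Bits are converted into counts by a variant of the rejection kernels of [13].

Earlier hardness results concern different questions. Those for weighted low-rank approximation [14], matrix completion [15] and nonnegative factorization [16] use worst-case data and require a low-rank output. For block models the known gap lies between the minimax rate and the low-rank rate $r/d$, and the latter is attained efficiently [17]. The gaps under inhomogeneous noise in [18] concern rank-one signals with structured priors. To our knowledge, no computational obstruction to the rate $r/d$ itself was known for Poisson matrix denoising.

Section II sets up the problem and Section III states the bounds. Section IV describes the hard instances and the decoding algorithm. Proofs are in the appendices.

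We write $\|X\|$ and $\|X\|_*$ for the spectral and nuclear norms, $\mathbf 1$ for the all-ones vector, and $\mathbb I\{\cdot\}$ for an indicator. The nonnegative rank of $X$ is the least number of nonnegative rank-one matrices that sum to $X$. The letters $c,C$ denote positive absolute constants. For nonnegative $d$-by-$d$ matrices define

$$
d_H^2(P,Q)=\frac1{d^2}\sum_{i,j}\Big(2-2e^{-(\sqrt{P_{ij}}-\sqrt{Q_{ij}})^2/2}\Big),\qquad
R(P,Q)=\frac1{d^2}\sum_{i,j}\big(\sqrt{P_{ij}}-\sqrt{Q_{ij}}\big)^2,
$$

$$
D(P\|Q)=\frac1{d^2}\sum_{i,j}\Big(P_{ij}\log\frac{P_{ij}}{Q_{ij}}-P_{ij}+Q_{ij}\Big).
$$

The first and third are the average Hellinger distance and KL divergence of [1]. They satisfy $d_H^2\le R\le D$.

## II. Formulation

### A. Observations and estimators

Let $d\ge2$, $1\le r\le d$ and $\alpha\ge1$. Define

$$
\mathcal S(r,\beta,\alpha)=\{M\in\mathbb R^{d\times d}:\ \operatorname{rank}M\le r,\ \beta\le M_{ij}\le\alpha\},
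$$

and let $\mathcal S_+(r,\beta,\alpha)$ be the subset with nonnegative rank at most $r$. Each entry is observed independently with probability $m/d^2$. The observed entries are independent counts $Y_{ij}\sim\text{Poisson}(M_{ij})$. The case $m=d^2$ is *denoising*.

An estimator may know $r,\alpha,\beta$, may be randomized, and may output any nonnegative matrix. For denoising we consider the following two-step estimator. Let $\widetilde M$ be the rank-$r$ truncated singular value decomposition of $Y$. Set $\tau=C_0r\sqrt{\alpha d}$ and solve the convex problem

$$
\widehat M=\arg\max\Big\{\sum_{i,j}(Y_{ij}\log X_{ij}-X_{ij}):\ \beta\le X_{ij}\le\alpha,\ \|X-\widetilde M\|_*\le\tau\Big\}.\tag{1}
$$

### B. Reed–Muller decoding

The code $\mathrm{RM}(t-1,u)$ consists of the functions $\sigma=(-1)^P$ on $\{0,1\}^u$, where $P$ is a polynomial of degree at most $t-1$ over $\mathbb F_2$. A channel with bias $\eta$ outputs independent signs $y(w)$ with $\mathbb E\,y(w)=\eta\,\sigma(w)$.

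For fixed $t$, *problem $\mathrm{RM}_t$* is to recover $\sigma$ from $y$ when $\eta=2^{-u/t^4}$. An algorithm solves it if it succeeds with probability at least $2/3$ for every codeword and all large $u$. Polynomial time means polynomial in the length $2^u$.

Maximum likelihood decoding succeeds down to bias $2^{-u/2+o(u)}$ [19]. Dumer's efficient decoder needs bias about $2^{-u/2^{t-1}}$ [20], and the algebraic decoder of [21] does not reach polynomially small bias. We know of no efficient decoder whose exponent decays less than exponentially in $t$. This motivates the following hypothesis, which is used only in Corollary 1.

**Hypothesis 1.** For infinitely many $t$, no randomized polynomial-time algorithm solves $\mathrm{RM}_t$.

### C. Low-degree estimators

A function of $Y$ has *coordinate degree* at most $\nu$ if it is a sum of arbitrary functions, each depending on at most $\nu$ entries [7]. This includes all polynomials of degree $\nu$ in the counts. It also includes such polynomials applied after any entrywise transformation, such as weighting, truncation or variance stabilization.

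## III. Performance Bounds

### A. Upper bounds

The first result is the statistical benchmark. It follows from the standard argument of Li and Barron [22], used for related models in [4], [5].

**Theorem 1 (Unrestricted estimators).** There is an estimator such that, for all $M\in\mathcal S(r,0,\alpha)$,

$$
\mathbb E\,d_H^2(M,\widehat M)\le C\,\frac{rd\log(\alpha d)}{m}.
$$

If $m=d^2$, the same bound holds for $\mathbb E\,R(M,\widehat M)$.

**Theorem 2 (Convex estimator).** Let $m=d^2$ and $\alpha\ge\beta\ge1$, and let $C_0$ be a large absolute constant. For every $M\in\mathcal S(r,\beta,\alpha)$, with probability at least $0.99$, problem (1) is feasible and

$$
R(M,\widehat M)\le C\sqrt{\frac\alpha\beta}\;\frac rd .
$$

### B. Lower bounds

**Theorem 3 (Reduction from decoding).** There is an absolute constant $t_0$ with the following property. Fix integers $t\ge t_0$ and $h\ge5t$, and let $m=d^2$. Suppose that an estimator runs in time polynomial in $d$ and satisfies

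$$
\mathbb P\Big\{d_H^2(M,\widehat M)\le\frac{r^{1+1/t^4}}{d}\Big\}\ge\frac34\tag{2}
$$

for all large $r$, all $d$ with $r^h\le d\le r^{2h}$, and all $M\in\mathcal S_+(r,1,d^8)$. Then $\mathrm{RM}_t$ can be solved in randomized polynomial time.

On the same class, Theorem 1 gives error $\mathcal O(r\log d/d)$. The gap is therefore a power of $d$. Since $h$ is arbitrary, it persists when the rank is an arbitrarily small power of $d$.

**Corollary 1 (Dependence on $\alpha/\beta$).** Under Hypothesis 1 there is a constant $c>0$ such that the following holds for every $C$. No polynomial-time denoiser satisfies

$$
d_H^2(M,\widehat M)\le C\Big(\frac\alpha\beta\Big)^{c}\,\frac rd\,\log^C d
$$

with probability at least $3/4$ for all $r,d$, all $1\le\beta\le\alpha\le d^8$ and all $M\in\mathcal S_+(r,\beta,\alpha)$. The same is true for the losses $R$ and $D$.

Thus, under Hypothesis 1, the best exponent of $\alpha/\beta$ attainable in polynomial time lies in $[c,1/2]$. Without a time limit it is zero. The next result uses no hypothesis.

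**Theorem 4 (Low-degree estimators).** There are absolute constants $c,C>0$ such that the following holds for $m=d^2$ and $C\log^2d\le r\le d^{0.99}$. There is a prior on $\mathcal S_+(r,1,d^C)$ under which any functions $f_{ij}$ of coordinate degree at most $r^c$ satisfy

$$
\frac1{d^2}\sum_{i,j}\mathbb E\big(f_{ij}(Y)-\sqrt{M_{ij}}\big)^2\ \ge\ \frac{r^{1+c}}{d}.
$$

**Remark 1.** The difficulty is not in learning the variances. In both lower bounds there is a fixed, known matrix $M^0$ with $M_{ij}/M^0_{ij}\to1$ uniformly. The functions $f_{ij}$ in Theorem 4 may depend on the whole prior.

**Remark 2.** Low-degree bounds do not exclude algebraic algorithms, which do solve some structured noisy parity problems [23]. Theorem 3 applies to all algorithms, but it implies hardness only under a hypothesis. The two results are complementary in this sense.

An outline of the proofs is as follows. A codeword is an entrywise product of $t$ functions, each invariant in one direction. On a dense set of positions, we realize this entrywise product as an ordinary product of $t$ block-circulant matrices. Each factor is low-rank plus sparse. Under matrix multiplication the ranks only add, and the sparse parts remain in a fixed set. We then make every unwanted entry very bright, so that its Poisson noise hides its value. The data then amount to the output of a binary symmetric channel, and an accurate estimator decodes that output.

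## IV. Algorithms

In this section we turn an estimator into a decoder. Throughout, $t\ge t_0$ is fixed, and asymptotic statements refer to $n\to\infty$.

### A. Parameters

Let $J=t^4$, and let $q$ be the product of the $J$ smallest primes larger than $t$. For large $t$ these primes are at most $t^5$, so $t^{t^4}\le q\le t^{5t^4}$. Put

$$
N=q^{tn},\qquad r_n=\lfloor Ne^{-t^2n/300}\rfloor .
$$

Call $u$ *admissible* for $n$ if

$$
N^2(10t)^{-tn}\le2^u\le N^2(9t)^{-tn}.
$$

The ratio of these endpoints tends to infinity, and each grows by a constant factor when $n$ increases by one. Hence every large $n$ has an admissible $u$, and every large $u$ is admissible for some $n$.

Set $\eta=2^{-u/t^4}$ and $\theta=\eta/(3u)$. Since $N^{1/t^4}\le t^{5tn}$,

$$
\frac{\theta^22^u}{N\,r_n^{1+1/t^4}}\ge\frac{e^{t^2n/300}}{9u^2\,(10t)^{tn}\,t^{25tn}} .
$$

For $t_0$ large enough and all large $n$, we therefore have

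$$
N^{0.99}\le r_n\le N\le2^u,\qquad \theta^22^u\ge e^n\,N\,r_n^{1+1/t^4}.\tag{3}
$$

### B. A code inside a low-rank matrix

Suppose that the bits of $w\in\{0,1\}^u$ are split into blocks $w_0,w_1,\dots,w_t$. Let $\mathcal C$ be the set of products $\sigma=\varphi_1\cdots\varphi_t$, where $\varphi_j:\{0,1\}^u\to\{\pm1\}$ does not depend on $w_j$. A monomial of degree at most $t-1$ misses one of the blocks $w_1,\dots,w_t$. Hence $\mathrm{RM}(t-1,u)\subseteq\mathcal C$.

**Lemma 1 (Embedding).** Let $n$ be large and $u$ admissible. In time polynomial in $N$ one can compute

- a splitting of the $u$ bits in which $w_1,\dots,w_t$ are nonempty;
- an $N$-by-$N$ matrix $B$ with entries in $\{0,\dots,t+1\}$ and nonnegative rank at most $(t+1)N^{1/t}$;
- an injection $\iota$ from $\{0,1\}^u$ into the positions where $B$ vanishes.

These have the following property. For every $\sigma\in\mathcal C$ there is a real matrix $L_\sigma$ that equals $\sigma(w)$ at $\iota(w)$, equals $0$ at all other zeros of $B$, and satisfies

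$$
\operatorname{rank}L_\sigma\le\rho:=\lfloor Ne^{-t^2n/290}\rfloor,\qquad\|L_\sigma\|\le\Lambda:=N^{t+3}.
$$

### C. Hard instances

Let $\log^2d\le N\le d$ and $K=\lfloor d/N\rfloor$. Divide the rows, and likewise the columns, into $K$ groups of size $N$ and one possibly empty remainder group. Index them by pairs $(k,x)$, where $k$ is the group.

Given $\sigma_1,\dots,\sigma_K\in\mathcal C$, use the singular value decomposition to write $L_{\sigma_k}=U_kV_k^\top$. Both factors have $\rho$ columns and spectral norm at most $\sqrt\Lambda$. Take both factors to be zero in the remainder group. Let $H(k,k')$ be the Hamming distance between the binary expansions of $k$ and $k'$. With $b=(N\Lambda)^2$ and $A=b^2d^6$, define

$$
\begin{aligned}
M^0_{(k,x),(k',z)}&=b+A\,\big[B(x,z)+H(k,k')\big],\\
M_{(k,x),(k',z)}&=M^0_{(k,x),(k',z)}+\theta\sqrt b\,\big[U_kV_{k'}^\top\big](x,z).
\end{aligned}\tag{4}
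$$

Let $e(k,w)$ denote position $\iota(w)$ in the $k$th diagonal block. Then

$$
M_{e(k,w)}=b+\theta\sqrt b\,\sigma_k(w).\tag{5}
$$

**Lemma 2 (Simulation).** For large $n$, the matrix $M$ belongs to $\mathcal S_+(r_n,1,N^{4t+16}d^7)$.

Fix $k$ and all $\sigma_{k'}$ with $k'\ne k$. Let $y$ be the output of the channel with bias $\eta$ and input $\sigma_k$. There is a rule, not depending on $\sigma_k$, that generates a matrix $Y'$ from $y$ with independent entries. The law of entry $e(k,w)$ depends only on $y(w)$, and the other laws do not depend on $y$. For every $\sigma_k\in\mathcal C$ and every set $\mathcal E$,

$$
\mathbb P(Y\in\mathcal E)\ge(1-o(1))\,\mathbb P(Y'\in\mathcal E),\tag{6}
$$

where $Y$ is the Poisson observation of $M$ and the $o(1)$ is uniform. The rule can be implemented in time polynomial in $d$, up to total variation error $o(1)$.

In particular, the laws of $Y$ and $Y'$ are within $o(1)$ in total variation.

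**Algorithm 1 (Decoding by Poisson denoising).** The input is a received word $y$ of length $2^u$.

1. Choose $n$ for which $u$ is admissible. Set $r=r_n$ and $d=N^h$.
2. Multiply $y$ entrywise by a uniformly random $\sigma'\in\mathrm{RM}(t-1,u)$.
3. Draw $k$ uniformly from $\{1,\dots,K\}$. Draw independent uniform Reed–Muller codewords $\sigma_{k'}$ for $k'\ne k$.
4. Generate $Y'$ by Lemma 2 and run the estimator on it.
5. Form the word $w\mapsto\operatorname{sign}(\widehat M_{e(k,w)}-b)$, breaking ties arbitrarily.
6. Correct this word by Reed's majority-logic decoder [24], and multiply the result by $\sigma'$.

## V. Conclusions

Statistically, the range of the intensities affects the Hellinger error of Poisson matrix estimation by at most a logarithmic factor. For low-degree estimators it costs a polynomial factor. Under Hypothesis 1 the same holds for all polynomial-time estimators, even for nonnegative factor models with full observations. Some restriction on $\alpha/\beta$, like the one imposed in [1], is then needed for efficient estimation at the optimal rate over these classes.

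Our lower-bound exponents are very small, and the instances are asymptotic. We have not determined the optimal exponent of $\alpha/\beta$. It also remains open whether error $\mathrm{poly}(r,\log(\alpha d))/d$ is attainable in polynomial time.

## Appendix A. Proofs for the Upper Bounds

**Proof of Theorem 1.** Write $M=UV^\top$, where $U$ and $V$ have $r$ columns and entries bounded in absolute value by $\sqrt{\alpha d}$. Rounding these entries toward zero to multiples of $1/(2\sqrt\alpha\,d^4)$ changes each entry of $UV^\top$ by at most $d^{-2}$.

Let $\Gamma$ be the set of entrywise positive matrices $U'V'^\top+2d^{-2}\mathbf 1\mathbf 1^\top$ with $U',V'$ on this bounded grid. Then $\log|\Gamma|\le Crd\log(\alpha d)$. Some $M'\in\Gamma$ satisfies $M\le M'\le M+3d^{-2}$ entrywise.

Let $p_X$ be the probability mass function of the data under $X$, including the set of observed positions. Let $\widehat M$ maximize the likelihood over $\Gamma$, and put $a(X)=\sum\sqrt{p_Mp_X}$. By Jensen's inequality,

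$$
\mathbb E\log\frac{\sqrt{p_{\widehat M}/p_M}}{a(\widehat M)}\le\log\sum_{X\in\Gamma}\frac{\mathbb E\sqrt{p_X/p_M}}{a(X)}=\log|\Gamma|.
$$

We have $p_{\widehat M}\ge p_{M'}$ at the data, and $\mathbb E\log(p_M/p_{M'})=mD(M\|M')\le3$. Hence $\mathbb E[-2\log a(\widehat M)]\le3+2\log|\Gamma|$. With $p=m/d^2$,

$$
a(X)=\prod_{i,j}\Big(1-p+p\,e^{-(\sqrt{M_{ij}}-\sqrt{X_{ij}})^2/2}\Big).
$$

Thus $-2\log a(X)\ge m\,d_H^2(M,X)$. When $p=1$ we have $-2\log a(X)=d^2R(M,X)$. ∎

**Proof of Theorem 2.** We use the following consequence of Latała's inequality [25]. If a $d$-by-$d$ matrix $Z$ has independent centered entries with $\mathbb EZ_{ij}^4\le s^4$, then $\mathbb E\|Z\|\le Cs\sqrt d$.

Since $\mathbb E(Y_{ij}-M_{ij})^4=3M_{ij}^2+M_{ij}\le4M_{ij}^2$, we get $\mathbb E\|Y-M\|\le C\sqrt{\alpha d}$. Also

$$
\|\widetilde M-M\|_*\le2r\|\widetilde M-M\|\le4r\|Y-M\|.
$$

For large $C_0$, Markov's inequality shows that $M$ is feasible in (1) with probability at least $0.995$.

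On this event let $\bar M=(M+\widehat M)/2$. By concavity, the log-likelihood of $\bar M$ is at least that of $M$. Rearranging,

$$
d^2D(M\|\bar M)\le\sum_{i,j}(Y_{ij}-M_{ij})\log\frac{\bar M_{ij}}{M_{ij}}\le G:=\sup_X\sum_{i,j}(Y_{ij}-M_{ij})\log\frac{M_{ij}+X_{ij}}{2M_{ij}}.
$$

The supremum is over entrywise nonnegative $X$ with $\|X-M\|_*\le2\tau$. The last logarithm vanishes at $X_{ij}=M_{ij}$ and is $1/M_{ij}$-Lipschitz in $X_{ij}\ge0$. Symmetrization and the contraction principle [26, Lemma 6.3 and Theorem 4.12], with independent random signs $\epsilon_{ij}$, give

$$
\mathbb EG\le C\tau\,\mathbb E\Big\|\Big(\epsilon_{ij}\frac{|Y_{ij}-M_{ij}|}{M_{ij}}\Big)_{i,j}\Big\|\le C\tau\sqrt{d/\beta}.
$$

Finally, $|\sqrt{M_{ij}}-\sqrt{\widehat M_{ij}}|\le4|\sqrt{M_{ij}}-\sqrt{\bar M_{ij}}|$, so $R(M,\widehat M)\le16D(M\|\bar M)$. Markov's inequality for $G\ge0$ completes the proof. ∎

## Appendix B. Proofs for the Lower Bounds

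We first deduce the theorems from Lemmas 1 and 2, and then prove the lemmas.

### A. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Algorithm 1 runs in polynomial time because $d=N^h\le2^{hu}$. By (3), $r^h\le d\le r^{2h}$. Since $h\ge5t\ge4t+16$, Lemma 2 gives $M\in\mathcal S_+(r,1,d^8)$.

After step 2, the word $y$ is the channel output for a uniformly random codeword $\sigma_k$. Thus $\sigma_1,\dots,\sigma_K$ are independent and uniform, and they are independent of $k$. By Lemma 2 we may replace $Y'$ by the true Poisson observation $Y$, at a cost of $o(1)$ in probability. After this replacement, $k$ is independent of $(\sigma_1,\dots,\sigma_K,\widehat M)$.

Call a pair $(k',w)$ *wrong* if $\operatorname{sign}(\widehat M_{e(k',w)}-b)\ne\sigma_{k'}(w)$. By (5), the square roots of $M$ and $\widehat M$ differ by at least $\theta/3$ at such an entry. It therefore contributes at least $2-2e^{-\theta^2/18}\ge\theta^2/10$ to $d^2\,d_H^2(M,\widehat M)$. On the event in (2), the fraction of wrong pairs is at most

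$$
\frac{10\,d\,r^{1+1/t^4}}{\theta^2K2^u}=\frac{10\,N\,r^{1+1/t^4}}{\theta^22^u}\le10e^{-n},
$$

by (3). Apply Markov's inequality over $k$. With probability at least $3/4-o(1)$, the word in step 5 has fewer than $2^{u-t}$ errors. The code has minimum distance $2^{u-t+1}$, and Reed's decoder corrects any number of errors below half the minimum distance. ∎

**Proof of Corollary 1.** Take $t\ge t_0$ for which $\mathrm{RM}_t$ is hard. Put $h=5t$ and $c=1/(32ht^4)$. For $\beta=1$, $\alpha=d^8$ and $d\le r^{2h}$, we have $(\alpha/\beta)^c\le r^{1/(2t^4)}$. For large $r$ we also have $C\log^Cd\le r^{1/(2t^4)}$. The stated guarantee would therefore imply (2). The claims for $R$ and $D$ follow from $d_H^2\le R\le D$. ∎

### B. Proof of Theorem 4

Fix $t=t_0$ and $c=t^{-6}$. Let $n$ be the largest integer with $r_n\le r$, and let $u$ be admissible for $n$. Taking $C$ large makes $n$ large. Then

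$$
r<r_{n+1}\le2q^tr_n\le N.
$$

Hence $\log^2d\le N$, while $N\le d$ follows from (3) and $r\le d^{0.99}$. Put $\nu=\lfloor r^c\rfloor$, so that $1\le\nu\le2^{u/t^6}$.

The prior is given by (4), with independent $\sigma_k=\varphi_1\cdots\varphi_t$ whose factors are independent and uniform. By Lemma 2 it is supported on $\mathcal S_+(r,1,d^{4t+23})$.

*Step 1: counting parity checks.* A *line* is a subset of $\{0,1\}^u$ obtained by varying one block $w_j$, with $j\ge1$, and fixing the others. Call $S\subseteq\{0,1\}^u$ *even* if it meets every line in an even number of points. For a random $\sigma$ as above,

$$
\mathbb E\prod_{w\in S}\sigma(w)=\mathbb I\{S\text{ is even}\}.
$$

A nonempty set that is even along $j$ of the directions has at least $2^j$ points. Indeed, it has at least two nonempty slices in one direction, and each slice is even along the other $j-1$.

Consequently, in an even set of size $\ell$, each of the $t+1$ blocks takes at most $\ell/2^{t-1}$ values. Such a set is specified by listing these values and then giving $t+1$ indices for each point. The number $a_\ell$ of even sets of size $\ell$ therefore satisfies

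$$
a_\ell\le\big(2^{u/2^{t-1}}\ell^{\,t+1}\big)^\ell .
$$

Since $2^{1-t}+(t+1)t^{-6}<t^{-4}$, it follows that

$$
\xi:=\sum_{\ell=1}^{2\nu}a_\ell\,\eta^\ell\le\sum_{\ell\ge1}\Big(2^{u/2^{t-1}}(2\nu)^{t+1}2^{-u/t^4}\Big)^\ell=o(1).
$$

*Step 2: polynomials in the channel output.* Let $y$ be the channel output for $\sigma$, and let $g(y)=\sum_{|T|\le\nu}g_T\prod_{w\in T}y(w)$. By Cauchy–Schwarz,

$$
\mathbb Eg^2=\sum_{S\text{ even},\,|S|\le2\nu}\eta^{|S|}\sum_Tg_T\,g_{T\triangle S}\ge(1-\xi)\sum_Tg_T^2 .
$$

For a fixed $w$ we have $\mathbb E[g\,\sigma(w)]=\sum_Tg_T\,\eta^{|T|}\,\mathbb I\{T\triangle\{w\}\text{ is even}\}$. Nonempty even sets have size at least two, so

$$
\big(\mathbb E[g\,\sigma(w)]\big)^2\le\Big(\eta^2+\sum_{\ell=2}^{\nu+1}a_\ell\,\eta^{2(\ell-1)}\Big)\sum_Tg_T^2\le(\eta^2+\xi)\sum_Tg_T^2 .
$$

Combining these bounds, for large $n$,

$$
\mathbb E\big(g(y)-\sigma(w)\big)^2\ge1-\frac{\eta^2+\xi}{1-\xi}\ge\frac12.\tag{7}
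$$

*Step 3: transfer to the counts.* Fix $e=e(k,w)$ and condition on $\sigma_{k'}$ for $k'\ne k$. By (6),

$$
\mathbb E\big(f_e(Y)-\sqrt{M_e}\big)^2\ge\tfrac12\,\mathbb E\big(f_e(Y')-\sqrt{M_e}\big)^2 .
$$

Condition also on the auxiliary randomness of the simulation, which is independent of $(\sigma_k,y)$. Each entry of $Y'$ is then a function of at most one bit of $y$. Hence $f_e(Y')$ is a polynomial in $y$ of degree at most $\nu$.

By (5), $\sqrt{M_e}$ is an affine function of $\sigma_k(w)$ with slope at least $\theta/2$. By (7), the error at $e$ is at least $\theta^2/16$. There are $K2^u\ge d2^u/(2N)$ such entries. By (3), the normalized error is at least

$$
\frac{\theta^22^u}{32Nd}\ge\frac{e^n\,r_n^{1+1/t^4}}{32\,d}\ge\frac{r^{1+c}}d
$$

for large $n$, because $r\le2q^tr_n$. ∎

### C. Proof of Lemma 1

We use the following form of non-rigidity.

**Lemma 3.** Let $F=F_1\otimes\cdots\otimes F_\ell$ have $Q$ rows, where each $F_j$ is unitary and $F_j^4=I$. For $1\le g\le\ell/2$ there is a matrix $S$ such that $S(x,z)=0$ whenever $x$ and $z$ differ in more than $g$ coordinates, and

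$$
\operatorname{rank}(F-S)\le2Qe^{-g^2/(18\ell)},\qquad\|S\|\le16^\ell .
$$

*Proof.* Write $F_j=\mathrm i^{W_j}$, where $\mathrm i=\sqrt{-1}$ and $W_j$ is Hermitian with eigenvalues in $\{0,1,2,3\}$. Let $W$ be the sum of the $W_j$, each acting on its own coordinate. Then $F=\mathrm i^W$.

A uniformly chosen eigenvalue of $W$ is a sum of $\ell$ independent variables in $[0,3]$. Let $\mu$ be its mean. Let $s_0,\dots,s_0+k$ be the integers in $[0,3\ell]$ within $g/2$ of $\mu$, so that $k\le g$. The polynomial

$$
p(s)=\mathrm i^{s_0}\sum_{j=0}^k\binom{s-s_0}{j}(\mathrm i-1)^j
$$

equals $\mathrm i^s$ at these integers. Put $S=p(W)$.

The matrix $S$ is a sum of operators that each act on at most $g$ coordinates, which gives the support condition. The matrix $F-S$ vanishes on every eigenspace of $W$ with eigenvalue within $g/2$ of $\mu$. Hoeffding's inequality then gives the rank bound. For integers $0\le s\le3\ell$ we have $\big|\binom{s-s_0}j\big|\le2^{3\ell+j}$. Hence $|p(s)|\le2^{3\ell}(1+2\sqrt2)^k\le16^\ell$. ∎

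We now prove Lemma 1. Let $\mathcal V=\mathbb Z_q^n$, and index rows and columns by $\mathcal V^t$. We view $\mathcal V$ in two ways.

- Its elements are integer vectors in $\{0,\dots,q-1\}^n$. Euclidean lengths $\|\cdot\|_2$ refer to these representatives.
- By the Chinese remainder theorem it is a product of $Jn$ cyclic groups of prime order. We write $|v|$ for the number of nonzero coordinates of $v$ in this product.

For $x=(x_1,\dots,x_t)\in\mathcal V^t$, put $\pi(x)=x_1+\dots+x_t\in\mathcal V$.

*Step 1: starting points and steps.* Choose $\mathcal X\subseteq\{0,\dots,(q-1)/2\}^n$ of size $2^a$, with $a$ as large as possible. Then $N3^{-tn}\le2^{ta}\le N$. By admissibility and (3),

$$
1\le2^{u-ta}\le N(3t)^{-tn}.
$$

At least $N(2t)^{-tn}$ vectors $\delta\in\mathcal V^t$ have all their integer coordinates in $[0,(q-1)/(2t)]$. The map $\pi$ is a surjective homomorphism, and all the primes exceed $16$. The number of $\delta\in\mathcal V^t$ with $|\pi(\delta)|\le Jn/2$ is therefore at most

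$$
N\,2^{Jn}16^{-Jn/2}=N2^{-Jn}\le\tfrac12N(2t)^{-tn}.
$$

Discard these. The tuple $(\|\delta_1\|_2,\dots,\|\delta_t\|_2)$ takes at most $(nq^2)^t$ values. For large $n$, some value $(\lambda_1,\dots,\lambda_t)$ is taken by at least $N(3t)^{-tn}$ of the remaining vectors. Let $\Delta$ consist of $2^{u-ta}$ of them.

Identify $w\in\{0,1\}^u$ with $(x,\delta)\in\mathcal X^t\times\Delta$, where the block $w_j$ encodes $x_j$ and $w_0$ encodes $\delta$. Define $\iota(w)=(x,\,x+t\delta)$ and

$$
B(x,z)=\sum_{j=1}^t\mathbb I\big\{x_j\notin\mathcal X\text{ or }\|z_j-x_j\|_2\ne t\lambda_j\big\}+\mathbb I\big\{|\pi(z)-\pi(x)|\le Jn/2\big\},
$$

where $z_j-x_j$ is computed in $\mathbb Z^n$. Each of the $t+1$ terms has at most $|\mathcal V|=N^{1/t}$ distinct rows. This gives the bound on the nonnegative rank of $B$.

Since $t$ is invertible modulo $q$, the map $\iota$ is injective and $|t\pi(\delta)|=|\pi(\delta)|>Jn/2$. Thus $B$ vanishes at every $\iota(w)$. All these objects can be found by enumeration in time polynomial in $N$.

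*Step 2: the codeword as a matrix product.* Let $\sigma=\varphi_1\cdots\varphi_t$. Extend each $\varphi_j$ to a $\pm1$-valued function on $\mathcal V^t\times\Delta$ that still ignores the $j$th component of its first argument. Define

$$
C_j(x,x')=\begin{cases}\varphi_j\big(x-(j-1)\delta,\ \delta\big)&\text{if }\delta=x'-x\in\Delta,\\0&\text{otherwise,}\end{cases}
$$

with arithmetic in $\mathcal V^t$. Put $X=C_1\cdots C_t$.

Suppose $B(x,z)=0$. The entry $X(x,z)$ is a sum over sequences $\delta^{(1)},\dots,\delta^{(t)}\in\Delta$ with $x+\sum_i\delta^{(i)}=z$. The coordinates of $x$ are at most $(q-1)/2$, and those of each step are at most $(q-1)/(2t)$. The equation therefore holds over the integers.

For each $j$, the $t$ vectors $\delta^{(i)}_j$ have length $\lambda_j$, and their sum has length $t\lambda_j$. They must all be equal. Hence the sum is empty unless $z=x+t\delta$ for some $\delta\in\Delta$. In that case it has the single term

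$$
\prod_{j=1}^tC_j\big(x+(j-1)\delta,\ x+j\delta\big)=\prod_{j=1}^t\varphi_j(x,\delta)=\sigma(w).
$$

So $X$ has the required values at all zeros of $B$.

*Step 3: reducing the rank.* Let $F$ be the unitary Fourier matrix of $\mathcal V$. It is a Kronecker product of $Jn$ discrete Fourier matrices, each with fourth power $I$. Let $S$ be given by Lemma 3 with $g=Jn/(4t)$. Then

$$
\operatorname{rank}(F-S)\le2|\mathcal V|e^{-t^2n/288},\qquad\|S\|\le16^{Jn}\le|\mathcal V|.
$$

For a given $j$, use $\big(\pi(x),(x_i)_{i\ne j}\big)$ as coordinates on $\mathcal V^t$. The entry $C_j(x,x')$ is unchanged when the same element is added to $x_j$ and $x'_j$. In the new coordinates, this says that $C_j$ is block-circulant with respect to the first coordinate. Therefore

$$
C_j=(F\otimes I)^*E_j(F\otimes I),
$$

where $E_j$ is block-diagonal with respect to the first coordinate and $\|E_j\|=\|C_j\|\le N$.

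In the same coordinates define $\widetilde C_j=(S\otimes I)^*E_j(S\otimes I)$, and then return to the original indexing. We obtain

$$
\operatorname{rank}(C_j-\widetilde C_j)\le4Ne^{-t^2n/288},\qquad\|\widetilde C_j\|\le|\mathcal V|^2N,
$$

and $\widetilde C_j(x,x')=0$ unless $|\pi(x')-\pi(x)|\le2g$.

The last condition is the same for every $j$. By the triangle inequality, $\widetilde X=\widetilde C_1\cdots\widetilde C_t$ vanishes whenever $|\pi(z)-\pi(x)|>2gt=Jn/2$. In particular it vanishes at all zeros of $B$.

Set $L_\sigma=\operatorname{Re}(X-\widetilde X)$, which agrees with $X$ at these positions. We have

$$
X-\widetilde X=\sum_{j=1}^t\widetilde C_1\cdots\widetilde C_{j-1}\,(C_j-\widetilde C_j)\,C_{j+1}\cdots C_t ,
$$

and taking the real part at most doubles the rank. Hence $\operatorname{rank}L_\sigma\le8tNe^{-t^2n/288}\le\rho$ for large $n$. Finally, $\|L_\sigma\|\le N^t+N^{t+2}\le\Lambda$. ∎

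### D. Proof of Lemma 2

*Membership.* Let $U$ and $V$ be the $d$-by-$\rho$ matrices obtained by stacking the $U_k$ and the $V_k$. Their entries are at most $\sqrt\Lambda$ in absolute value. Denote their columns by $U^{(\ell)}$ and $V^{(\ell)}$. Then

$$
\rho\Lambda\,\mathbf 1\mathbf 1^\top+UV^\top=\frac12\sum_{\ell=1}^\rho\sum_{s=\pm1}\big(\sqrt\Lambda\,\mathbf 1+sU^{(\ell)}\big)\big(\sqrt\Lambda\,\mathbf 1+sV^{(\ell)}\big)^\top .
$$

Since $\theta\sqrt b\,\rho\Lambda\le b$, the matrix $b\mathbf 1\mathbf 1^\top+\theta\sqrt b\,UV^\top$ has nonnegative rank at most $2\rho+1$. Each binary digit in $H$ contributes at most two more terms. The nonnegative rank of $M$ is therefore at most

$$
2\rho+1+(t+1)N^{1/t}+2\lceil\log_2d\rceil\le r_n
$$

for large $n$.

Call an entry *faint* if $M^0$ equals $b$ there, and *bright* otherwise. Faint entries of $M$ equal $b$ or $b\pm\theta\sqrt b$. At bright entries, $M^0\ge A+b$ and $|M-M^0|\le\sqrt b\,\Lambda\le b$. Hence all entries lie between $1$ and $b^2d^7=N^{4t+16}d^7$.

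*Simulation.* We treat three kinds of entries.

(i) Faint entries other than the $e(k,w)$ have means that do not depend on $\sigma_k$. They are sampled exactly.

(ii) Consider a bright entry with $M^0=\lambda$. For each integer $j$, the function $\mu\mapsto e^{-\mu}\mu^j$ is log-concave. The true probability mass function therefore dominates the pointwise minimum of those of $\text{Poisson}(\lambda-b)$ and $\text{Poisson}(\lambda+b)$.

The total variation distance between these two laws is at most their Hellinger distance, and hence at most

$$
\sqrt{\lambda+b}-\sqrt{\lambda-b}\le2b/\sqrt A=2d^{-3}.
$$

So the minimum has total mass at least $1-2d^{-3}$. We sample the entry from the normalized minimum.

(iii) Consider $e(k,w)$. Let $p_\pm$ be the law $\text{Poisson}(b\pm\theta\sqrt b)$ conditioned on the window $\{j:|j-b|\le u\sqrt b\}$. Since $b\ge u^2$, Bernstein's inequality shows that the conditioning removes mass at most $2e^{-u^2/8}$.

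On the window, $\log(p_+/p_-)$ is affine with slope at most $3\theta/\sqrt b$. It takes both signs, because $p_+$ and $p_-$ both have total mass one. Its absolute value is therefore at most $6\theta u=2\eta$. It follows that

$$
|p_+-p_-|\le\tanh(\eta)\,(p_++p_-)\le\eta\,(p_++p_-).
$$

Consequently

$$
\frac{p_++p_-}2+y(w)\,\frac{p_+-p_-}{2\eta}
$$

is a probability distribution for either value of $y(w)$, and we sample the entry from it. Since $\mathbb E\,y(w)=\eta\,\sigma_k(w)$, the entry has law exactly $p_{\sigma_k(w)}$ given $\sigma_k$.

Given $\sigma_k$, the entries of $Y'$ are independent. Multiplying the entrywise bounds gives (6) with the factor

$$
(1-2d^{-3})^{d^2}\big(1-2e^{-u^2/8}\big)^{2^u}=1-o(1).
$$

All means are polynomial in $d$. Each law can therefore be tabulated and sampled in polynomial time, with total variation error at most $d^{-3}$ per entry. ∎
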